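# Uniformly efficient robust regression under symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficient robust estimators and adaptive estimators are usually justified by limits taken at one error distribution at a time. This paper determines what can be guaranteed at a single sample size for all symmetric error distributions at once. We consider linear regression with a fixed number of parameters and a well-spread design of low leverage. We construct an equivariant estimator whose breakdown point tends to 1/2 and which obeys two bounds once $n$ exceeds a threshold that does not depend on the error distribution. First, under independent and identically distributed symmetric errors with some fractional moment, its exact mean squared error attains the Cramér–Rao bound of the error distribution smoothed at relative resolution $n^{-a}$, for any prescribed $0<a<1/3$. This holds up to a factor $1+o(1)$ and an exponentially small remainder. Second, under sign-symmetric errors with arbitrary heteroscedasticity, it is as precise as least squares for every linear contrast, up to a factor $1+o(1)$. No estimator satisfies the first bound for $a\ge 1/3$. In models with an intercept, the largest breakdown point compatible with it is $1/2-\{(1+2a+o(1))\log n/(2n)\}^{1/2}$.

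*Keywords:* adaptive estimation, breakdown point, finite-sample efficiency, smoothed Fisher information

*JEL classification:* C13, C14, C21

## 1 Introduction

A robust estimator can replace least squares (LS) in routine work only if little is lost by using it on clean data. The first equivariant regression estimators with breakdown point 1/2, least median of squares (LMS) and least trimmed squares (LTS; Rousseeuw, 1984), lose a great deal. MM-estimators (Yohai, 1987) reduce the loss at the normal model, and the reweighting of Gervini and Yohai (2002) removes it asymptotically. Čížek (2007) went further with two-step least weighted squares (2S-LWS), whose weights are learned from the residual distribution. The aim there is to keep the breakdown point, to match or beat LS in finite samples, and to make the variance as small as possible whatever the error distribution. The finite-sample evidence for 2S-LWS comes from simulations at selected distributions. The same holds for the later proposals of Bondell and Stefanski (2013) and Maronna and Yohai (2015).

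Minimal variance at an unknown distribution is the subject of adaptive estimation (Stone, 1975; Beran, 1978; Bickel, 1982; Newey, 1988; see Feng et al., 2024, for convex losses). These results are pointwise in the error distribution, and convergence to the information bound cannot be uniform (Klaassen, 1979). The closest uniform result known to us is due to Gupta et al. (2023). In the symmetric location model with finite variance $\sigma^2$, they bound deviation probabilities by means of the Fisher information of the error distribution smoothed by a normal kernel of width at least about $\sigma n^{-1/13}$. We take the idea of a smoothed benchmark from their work. Our smoothing and risk criterion are different, so neither result formally contains the other.

We show that the three aims of Čížek (2007) can be met together and uniformly, and we find the limits beyond which they cannot. For a fixed number of regressors and the designs described in Section 5.1, the results are as follows.

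(i) For each $0<a<1/3$, a single estimator attains the information bound at relative resolution $n^{-a}$, uniformly over symmetric distributions of independent and identically distributed (i.i.d.) errors. No density or variance is needed. The tails enter through a fractional moment multiplied by an exponentially small factor.

(ii) The mean squared error matrix of the same estimator is at most $1+o(1)$ times that of LS, uniformly over sign-symmetric errors. Their magnitudes may be arbitrarily heterogeneous and dependent.

(iii) No estimator, robust or not, has property (i) for $a\ge1/3$.

(iv) The breakdown point can be $1/2-\{\lambda\log n/(2n)\}^{1/2}-O(1/n)$ with any $\lambda>1+2a$ in (i) and any $\lambda>1$ in (ii). In models with an intercept, both thresholds for $\lambda$ are sharp. In particular, every estimator with the maximal breakdown point has efficiency $O(1/n)$ relative to LS at some symmetric mixture of two normal distributions.

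Section 2 introduces the benchmark and Section 3 the estimator. Sections 4 and 5 treat robustness and efficiency, and Section 6 gives the lower bounds. The appendices contain all proofs.

## 2 Linear regression and the smoothed information bound

Consider the model

$$y_i=x_i^\top\beta^0+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $x_i\in\mathbb R^p$ are fixed or conditioned upon. Put $r_i(b)=y_i-x_i^\top b$, $Q_n=n^{-1}\sum_i x_ix_i^\top$ and $z_i=Q_n^{-1/2}x_i$. For $v\in\mathbb R^n$, let $|v|_{(j)}$ be the $j$th smallest of the $|v_i|$, and let $\operatorname{med}|v|=|v|_{(\lceil n/2\rceil)}$. The precision of an estimator $T$ is measured by

$$M_n(T)=nQ_n^{1/2}\,E\big[(T-\beta^0)(T-\beta^0)^\top\big]\,Q_n^{1/2}.\tag{2}$$

Suppose that the errors are i.i.d. from a symmetric distribution $F$. Then LS has $M_n=\operatorname{var}(\varepsilon_1)I_p$. Every regression equivariant estimator has $M_n\succeq I_p/I(F)$, where $I(F)$ is the Fisher information for location.

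Some of this information may lie in details of $F$ that are too fine to be learned from $n$ observations. To remove them, let $k$ be the probability density proportional to $\exp\{-1/(1-v^2)\}$ on $(-1,1)$. For a resolution $0<h\le1/2$ and a scale $s>0$, define

$$\tau(t)=h\sqrt{s^2+t^2},\qquad K(t,e)=\frac1{\tau(t)}k\Big(\frac{t-e}{\tau(t)}\Big),\qquad f_{h,s}(t)=\int K(t,e)\,dF(e).\tag{3}$$

The function $f_{h,s}$ integrates to $1+O(h)$, and $F_{h,s}$ denotes the distribution with density proportional to it. Thus $F$ is averaged over windows of width about $hs$ in the center and about $h|t|$ in the tails. As $h\to0$, $F_{h,s}$ converges weakly to $F$.

Our benchmark is $1/I(F_{h,s})$. No equivariant estimator, even one that knows the error distribution, can improve on it when the errors are perturbed in this slight way.

## 3 Uniformly adaptive robust estimation

Fix $a\in(0,1/3)$ and $\lambda>1$, and set

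$$\kappa=\frac{1-3a}{6},\qquad \eta=n^{-a-\kappa}=n^{-1/3+\kappa},\qquad \rho=n^{-\kappa/2},\qquad \ell_n=\frac n2+\sqrt{\frac{\lambda n\log n}{2}}.$$

Let $\hat\beta^0_n$ be an initial high-breakdown estimator, such as LMS or LTS. The uniformly adaptive robust (UAR) estimator is computed in three steps.

**Pilot fit.** For $c>0$, let $b(c)$ minimize $\sum_i\{c^2+r_i^2(b)\}^{1/2}$. This path is bounded and semialgebraic, so it has a limit $b(0)$ as $c\downarrow0$. With $\sup\emptyset=0$, define

$$\hat c=\sup\{c>0:\operatorname{med}|r(b(c))|\ge c/2\},\qquad\tilde\beta=b(\hat c),\qquad e_i=r_i(\tilde\beta),\qquad \hat s=\operatorname{med}|e|.\tag{4}$$

**Adaptive correction.** If $\hat s=0$, put $\check\beta=\tilde\beta$. Otherwise let $\hat w(t)=\eta(\hat s+|t|)$. For odd functions $\psi:\mathbb R\to\mathbb R^p$ with five weak derivatives, define the roughness

$$\hat R(\psi)=\sum_{j=0}^5\int_0^\infty \hat w(t)^{2j-1}\|\psi^{(j)}(t)\|^2\hat N(t)\,dt,\qquad \hat N(t)=1+\frac t{\hat s}+\sum_{i}\exp\Big(-\frac{\big||e_i|-t\big|}{\hat w(t)}\Big).\tag{5}$$

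The functions of finite roughness form a Hilbert space $\mathcal H$, which as a set does not depend on the data. On $\mathcal H$, let

$$\hat A(\psi)=\sum_i\{z_i^\top\psi(e_i)\}^2+\rho\hat R(\psi),\qquad \hat J\psi=\sum_iz_iz_i^\top\psi'(e_i),\qquad \hat V\psi=\sum_iz_i^\top\psi(e_i).\tag{6}$$

The map $\hat J$ is onto $\mathbb R^p$, because $\psi$ can be linear on the range of the residuals. Let $\hat\psi_u$ minimize $\hat A(\psi)$ subject to $\hat J\psi=u$. It is linear in $u$, so a candidate $\check\beta$ is defined by

$$u^\top Q_n^{1/2}(\check\beta-\tilde\beta)=\hat V\hat\psi_u\qquad\text{for all }u\in\mathbb R^p.\tag{7}$$

This is a Newton step in which each contrast uses the score with the smallest penalized sandwich variance.

**Check.** Let

$$\mathcal C=\big\{b:\ \#\{i:r_i(b)\,x_i^\top u>0\}\le\ell_n\ \text{ for all }u\in\mathbb R^p\big\}.\tag{8}$$

The candidate is accepted if some $b\in\mathcal C$ satisfies

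$$\operatorname{med}_i|x_i^\top(\check\beta-b)|\le n^{-1/4}\operatorname{med}|r(b)|.\tag{9}$$

The UAR estimator $\hat\beta_n$ equals $\check\beta$ if the candidate is accepted. It equals $\hat\beta_n^0$ if the candidate is rejected or $Q_n$ is singular.

The ingredients have precedents. The correction combines the moment approach of Newey (1988) with penalized score estimation (Cox, 1985). The set $\mathcal C$ is a region of high regression depth (Rousseeuw and Hubert, 1999). Checking an efficient estimate against a robust criterion appears in He and Wang (1996) and Maronna and Yohai (2015). Uniformity comes from the penalty (5), whose window grows with the residual and whose weight follows the local number of observations.

## 4 Fundamental properties of UAR

Each step respects regression, scale and affine transformations of the data. Hence UAR has these equivariance properties whenever $\hat\beta^0_n$ has them.

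The breakdown point of an estimator at a sample is the largest fraction $m/n$ such that the estimate stays bounded when any $m$ pairs $(x_i,y_i)$ are replaced by arbitrary values. Boundedness alone says little, so we give an explicit bound. It is deterministic, and $Q_n$, $z_i$ and $\varepsilon_i$ in it refer to the original sample.

**Theorem 4.1** *Let $Q_n$ be nonsingular and $Z=\max_i\|z_i\|$. Let $d_j$ be the minimum over unit vectors $u$ of the $j$th smallest of the values $|z_i^\top u|$. Suppose that $d_j>0$ and $m+2j\le n-\ell_n$. After any $m$ observations are replaced, the UAR estimate either equals the initial estimate or satisfies*

$$\|Q_n^{1/2}(\hat\beta_n-\beta^0)\|\le\frac{|\varepsilon|_{(n-j+1)}}{d_j}\Big\{1+n^{-1/4}\Big(1+\frac Z{d_j}\Big)\Big\}.\tag{10}$$

*If the $x_i$ are in general position and $\hat\beta_n^0$ has breakdown point $\epsilon_n^0$, the breakdown point of UAR is at least*

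$$\min\Big\{\epsilon_n^0,\ \frac12-\sqrt{\frac{\lambda\log n}{2n}}-\frac{2p+1}n\Big\}.$$

For a fixed contamination fraction below 1/2, one can take $j$ proportional to $n$. The leading factor in (10) is then an error quantile divided by a design quantile.

## 5 Efficiency of UAR

### 5.1 Assumptions

Throughout, $p$ and a constant $\gamma\in(0,1)$ are fixed.

**Assumption A**

**A1** The matrix $Q_n$ is nonsingular and $\max_i\|z_i\|\le(\log n)^{1/\gamma}$. For every unit vector $u$, at least $0.9n$ indices satisfy $|z_i^\top u|\ge\gamma$.

**A2** The errors are sign-symmetric: the joint distribution of $(\varepsilon_1,\dots,\varepsilon_n)$ does not change when any of them change sign.

**A3** The initial estimator is regression, scale and affine equivariant, and

$$|r(\hat\beta_n^0)|_{(\lceil0.45n\rceil)}\le\gamma^{-1}\inf_b|r(b)|_{(\lceil2n/3\rceil)}.$$

Assumption A1 holds for some $\gamma$, almost surely for all large $n$, if the regressors are i.i.d. with an exponential moment and $P(x_1^\top u=0)<0.1$ for all $u\neq0$. It allows an intercept but excludes typical dummy variables.

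Assumption A2 covers independent symmetric errors with different distributions, and also symmetric GARCH errors. It requires no moments or densities. Since it is imposed given the whole design, lagged responses are excluded as regressors.

Assumption A3 holds for LMS and LTS with their usual tuning and equivariant tie-breaking, if $\gamma\le1/4$ and $n$ is large. The initial estimator need not be consistent.

### 5.2 Uniform bounds for the mean squared error

For $q>0$, write $\mu_q(F)=(E_F|\varepsilon_1|^q)^{1/q}$. The following theorem is the main result.

**Theorem 5.1** *Let $a\in(0,1/3)$, $\lambda>1+2a$, $q>0$ and $h=n^{-a}$. There are $c>0$ and $n_0$, depending only on $(p,\gamma,a,\lambda,q)$, such that the following holds for $n\ge n_0$ under Assumptions A1 and A3. If the errors are i.i.d. from any symmetric distribution $F$, and $s>0$ satisfies $P_F(|\varepsilon_1|>s)\le1/4$, then for every $\beta^0$*

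$$M_n(\hat\beta_n)\preceq\Big\{\frac{1+n^{-c}}{I(F_{h,s})}+e^{-cn}\mu_q(F)^2\Big\}I_p.\tag{11}$$

The estimator does not depend on $F$, $s$ or $q$. The distribution may be discrete, multimodal or as heavy-tailed as the Cauchy, and it may be chosen after $n$ is fixed.

The comparison with LS needs neither independence nor identical distributions, and it has no additive remainder.

**Theorem 5.2** *Let $a\in(0,1/3)$ and $\lambda>1$. There are $c>0$ and $n_0$, depending only on $(p,\gamma,a,\lambda)$, such that under Assumption A, for all $n\ge n_0$, $\beta^0$ and $v\in\mathbb R^p$,*

$$E\{v^\top(\hat\beta_n-\beta^0)\}^2\le(1+n^{-c})\,E\{v^\top(\hat\beta_n^{LS}-\beta^0)\}^2.\tag{12}$$

*The inequality also holds conditionally on $|\varepsilon_1|,\dots,|\varepsilon_n|$.*

The factor in (12) cannot be exactly 1 for an equivariant robust estimator, since LS is the unique best unbiased estimator under normal errors.

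Classical adaptivity is a consequence of Theorem 5.1.

**Corollary 5.3** *Let $\lambda>1+2a$, and let Assumptions A1 and A3 hold for all large $n$. Let the errors be i.i.d. from a fixed symmetric $F$ with $\mu_q(F)<\infty$ for some $q>0$. Then $M_n(\hat\beta_n)\to I_p/I(F)$, where $1/\infty=0$. If $I(F)<\infty$, then*

$$\sqrt nQ_n^{1/2}(\hat\beta_n-\beta^0)\xrightarrow{\ \mathcal L\ }N(0,I_p/I(F)).$$

## 6 Limits of uniform efficiency

The results of this section apply to arbitrary estimators, equivariant or not. The first shows that the range of resolutions in Theorem 5.1 is exact.

**Theorem 6.1** *Let $a\ge1/3$ and $h=n^{-a}$, and let $Q_n$ be nonsingular. There are no estimators $T_n$ and numbers $\delta_n\to0$ such that, for all large $n$,*

$$M_n(T_n)\preceq\Big\{\frac{1+\delta_n}{I(F_{h,2})}+\delta_n\Big\}I_p$$

*holds for every $\beta^0$ and i.i.d. errors from every symmetric $F$ supported on $[-2,2]$. If $a>1/3$, this remains true when the right-hand side is multiplied by any constant.*

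The second result shows that the breakdown point given up in Theorem 4.1 has to be given up.

**Theorem 6.2** *Let $Q_n$ be nonsingular, let the model contain an intercept, and let $\lambda>0$. Suppose that $T_n$ has breakdown point at least $1/2-\{\lambda\log n/(2n)\}^{1/2}$ at almost every response vector. Take suprema over $\beta^0$ and over i.i.d. errors from $F=\frac12N(-D,1)+\frac12N(D,1)$ with $D\ge1$.*

*(i) The supremum of $\operatorname{tr}M_n(T_n)/\operatorname{tr}M_n(\hat\beta_n^{LS})$ is at least $n^{1-\lambda-o(1)}$. It is at least $\{1-o(1)\}n/(2p)$ if the breakdown point is $1/2-O(1/n)$.*

*(ii) For fixed $a\in(0,1/3)$ and $c,q>0$, the supremum of the ratio of $\operatorname{tr}M_n(T_n)$ to the trace of the right-hand side of (11), with $s=2D$, is at least $n^{1+2a-\lambda-o(1)}$.*

Together with Theorems 4.1 and 5.2, part (i) gives a sharp transition. For designs in general position that satisfy A1 and contain an intercept, the best worst-case efficiency relative to LS tends to one if $\lambda>1$ and to zero if $\lambda<1$. Stefanski (1991) found that high-breakdown estimators can be very inefficient at designs with leverage points. Here the loss occurs at every design with an intercept and is caused by the errors.

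## 7 Conclusion

For symmetric errors and well-spread designs of low leverage, a breakdown point tending to 1/2 is compatible with efficiency guarantees that are uniform in the error distribution. There are two sharp limits. Information at relative resolution $n^{-1/3}$ or finer cannot be used uniformly, and in models with an intercept the breakdown point must fall short of 1/2 by a known multiple of $(\log n/n)^{1/2}$.

The threshold $n_0$ is free of the error distribution, but the value implied by our proofs is very large. We therefore make no claim about samples of a few dozen observations, and we have not studied computation. Growing dimension, asymmetric errors and dynamic models are not covered.

## A Proof of the fundamental properties

In all appendices we change coordinates so that $Q_n=I_p$ and $x_i=z_i$.

*Proof of Theorem 4.1:* For any $u$, at least $n-m-2(j-1)\ge\ell_n+2$ unreplaced observations satisfy both $|z_i^\top u|\ge d_j\|u\|$ and $|\varepsilon_i|\le t$, where $t=|\varepsilon|_{(n-j+1)}$.

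Let $b$ belong to the set $\mathcal C$ of the modified sample, and take $u=\beta^0-b$. If $d_j\|u\|>t$, all these observations have $r_i(b)z_i^\top u>0$, which contradicts (8). Hence $\|b-\beta^0\|\le t/d_j$.

Since $\ell_n>n/2$, the same count shows that in the modified sample $\operatorname{med}|r(b)|\le t+Zt/d_j$ and $\operatorname{med}_i|x_i^\top u|\ge d_j\|u\|$ for all $u$. Now (9) gives (10). In general position $d_p>0$, and the choice $j=p$ gives the last claim. ∎

## B Proofs of the efficiency bounds

Positive constants $c,C$ depend only on $(p,\gamma,a,\lambda,q)$, and $n$ is large in terms of these quantities. The letter $L$ denotes a bound of the form $C(\log n)^C$. All three may change from line to line. Put

$$s_0=\operatorname{med}|\varepsilon|,\qquad s_1=|\varepsilon|_{(\lceil2n/3\rceil)}.$$

Until the proof of Theorem 5.1, we condition on the absolute errors. Then $\varepsilon_i=\sigma_i|\varepsilon_i|$ with independent fair signs $\sigma_i$. An event is called *very likely* if its complement has probability at most $Cn^{-\lambda}$.

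For fixed elements $v_i$ of a Hilbert space, Pinelis (1994) gives

$$P\Big\{\Big\|\sum_i\sigma_iv_i\Big\|>t\Big(\sum_i\|v_i\|^2\Big)^{1/2}\Big\}\le2e^{-t^2/2}.\tag{13}$$

We always take $t=\log n$, so that $O(n)$ such bounds very likely hold together.

**Lemma B.1** *Very likely, $\|\tilde\beta-\beta^0\|+|\hat s-s_0|\le Ls_0/\sqrt n$.*

*Proof:* By (13), very likely $\|\sum_iz_i\sigma_i1\{|\varepsilon_i|>t\}\|\le L\sqrt n$ for all $t\ge0$. Let $\psi_0(t)=t/\sqrt{1+t^2}$. On $[0,\infty)$ this function is a mixture of such indicators, so $\|\sum_iz_i\psi_0(\varepsilon_i/\theta)\|\le L\sqrt n$ for all $\theta>0$.

Let $\theta\ge s_0$ be positive and $u=b(\theta)-\beta^0$. The first-order condition gives

$$u^\top\sum_iz_i\psi_0(\varepsilon_i/\theta)=\sum_iz_i^\top u\,\big\{\psi_0(\varepsilon_i/\theta)-\psi_0((\varepsilon_i-z_i^\top u)/\theta)\big\}.$$

All terms on the right are nonnegative. At least $0.4n$ of them have $|\varepsilon_i|\le\theta$ and $|z_i^\top u|\ge\gamma\|u\|$, and each of these is at least $c\|u\|\min(\|u\|/\theta,1)$. Hence $\|u\|\le L\theta/\sqrt n$, and $\operatorname{med}|r(b(\theta))|$ is within $L\theta/\sqrt n$ of $s_0$.

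If $s_0>0$, it follows that $s_0\le\hat c\le3s_0$, which gives the claim. If $s_0=0$, then $\hat c=0$ and $b(0)=\beta^0$. ∎

For $s_0>0$, define $w,N,R,A,J,V$ as in (5)–(6), with $(\varepsilon,s_0)$ in place of $(e,\hat s)$. Since $\psi$ is odd, only $V$ depends on the signs. Define a matrix $\Omega$ by

$$u^\top\Omega u=\min\{A(\psi):J\psi=u\},\tag{14}$$

and put $\Omega=0$ if $s_0=0$. Further, let $w_i=w(\varepsilon_i)$ and

$$S_i(\psi)=\max_{0\le j\le4}\ \sup_{|t-\varepsilon_i|\le w_i}w_i^j\|\psi^{(j)}(t)\|,\qquad H_\psi(t)=\sum_{j=0}^5w(t)^{2j}\|\psi^{(j)}(t)\|^2.$$

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$.

**Lemma B.2** *Let $s_0>0$.*

*(i) For all $\psi\in\mathcal H$, $\sum_iS_i(\psi)^2\le CR(\psi)$. Moreover, $S_i(\psi)^2\le\alpha_iR(\psi)$ for numbers $\alpha_i$ with $\sum_i\alpha_i\le L/\eta$.*

*(ii) We have*

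$$R(\psi)\le C\sum_i\sup\big\{H_\psi(t):\big|t-|\varepsilon_i|\big|\le2w_i\log n\big\}+\frac2{\eta s_0}\int_0^\infty H_\psi(t)\,dt.$$

*(iii) There is a constant $C_1$ such that $n\Omega\preceq C_1s_0^2I_p$.*

*Proof:* By scaling, let $s_0=1$.

(i) Let $U_i=\{t\ge0:|t-|\varepsilon_i||\le w_i\}$. On $U_i$, $w(t)/w_i$ lies in $[1/2,2]$. The Sobolev inequality on an interval of length $2w_i$ and the parity of $\psi^{(j)}$ give $S_i^2\le C\int_{U_i}H_\psi/w$. The $i$th exponential in $N$ is at least $e^{-2}$ on $U_i$, which proves the first claim.

The second holds with $\alpha_i=C/\inf_{U_i}N$. To bound their sum, divide $[0,\infty)$ into cells on which $\log(1+t)$ increases by $\eta$. If the cell of $|\varepsilon_i|$ contains $\nu$ absolute errors, then $\inf_{U_i}N\ge c\nu$. Each cell thus contributes at most $C$, and at most $L/\eta$ cells meet $[0,n]$. If $|\varepsilon_i|>n$, then $\inf_{U_i}N\ge n/2$, so these indices contribute at most $C$ in total.

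(ii) At any $t$, the exponentials in $N(t)$ that are below $1/n$ sum to at most 1. Together with the term $1+t$, they account for the integral in (ii). Where the $i$th exponential is at least $1/n$, we have $w(t)/w_i\in[1/2,2]$ and $|t-|\varepsilon_i||\le2w_i\log n$. Over this set, the integral of the exponential divided by $w$ is at most $C$.

(iii) Let $\phi(t)=\arctan(t)\chi(t/D)$ with a large constant $D$. Then $\phi'\ge1/2$ on $[-1,1]$ and $\phi'\ge-C/D$ everywhere. By A1,

$$\sum_iz_iz_i^\top\phi'(\varepsilon_i)\succeq(0.2\gamma^2-C/D)\,nI_p\succeq cnI_p.$$

So $J(v\phi)=u$ for some $v$ with $\|v\|\le C\|u\|/n$. By (ii), $A(v\phi)\le C(n+1/\eta)\|v\|^2\le C\|u\|^2/n$. ∎

The next lemma is the core of the argument. It uses parity: sums of even derivatives of $\psi$ carry random signs, while sums of odd derivatives are nonrandom.

**Lemma B.3** *Let $s_0>0$. There is a random vector $Y$ with $EYY^\top\preceq I_p$ such that, very likely, $\|Y\|\le L$ and*

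$$\|\Omega^{-1/2}(\check\beta-\beta^0)-Y\|\le Ln^{-3\kappa/4}.$$

*Proof:* Let $s_0=1$, $\Delta=\tilde\beta-\beta^0$ and $\xi=(n\eta^3)^{-1/2}=n^{-3\kappa/2}$. We work on the event of Lemma B.1, where $e_i=\varepsilon_i-z_i^\top\Delta$ and $|z_i^\top\Delta|\le L/\sqrt n\le\eta$.

Equip $\mathcal H$ with the nonrandom inner product given by $A$. We identify functionals with elements of $\mathcal H$ and quadratic forms with operators. Then $R\le A/\rho$ and $\Omega=(JJ^*)^{-1}$.

*Step 1: the quadratic form.* By Lemma B.2(i), the sums of squares in $\hat A(\psi)$ and $A(\psi)$ differ by at most $L(\sqrt n\eta)^{-1}R(\psi)$.

In the penalty, $\hat w/w$ and $\hat s$ equal $1+O(L/\sqrt n)$. An exponent $X=||\varepsilon_i|-t|/w(t)$ changes by at most $L(1+X)/(\sqrt n\eta)$. So the exponentials with $X\le4\log n$ change by a relative amount at most $L/(\sqrt n\eta)$. The others sum to at most $n^{-2}$ before and after the change, whereas $N\ge1$. Hence

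$$\|\hat A-\mathrm{Id}\|\le L\rho^{-1}(\sqrt n\eta)^{-1}=L\rho^{-1}\xi\eta^{1/2}.\tag{15}$$

*Step 2: the Taylor coefficients.* For a monomial $\pi$ of degree at most 3, let

$$T_{j,\pi}\psi=\sum_i\pi(z_i)\,z_i^\top\psi^{(j)}(\varepsilon_i).$$

For $j\le4$, the Cauchy–Schwarz inequality and Lemma B.2(i) give

$$\|T_{j,\pi}\|\le L\rho^{-1/2}\eta^{-j}\sqrt n.\tag{16}$$

This remains true if each $\varepsilon_i$ is moved by at most $\eta$, so it also bounds Taylor remainders.

For $j=0,2$, the function $\psi^{(j)}$ is odd, and $T_{j,\pi}$ is a sum of fixed functionals with random signs. By (13) and the bound on $\sum_i\alpha_i$, very likely

$$\|T_{j,\pi}\|\le L\rho^{-1/2}\eta^{-j-1/2}\quad(j=0,2),\qquad\text{in particular}\qquad\|V\|\le L(\rho\eta)^{-1/2}.\tag{17}$$

For nonrandom $\psi$, the variable $V\psi$ is a sum with random signs and variance at most $A(\psi)$. Since $T_{3,\pi}$ is nonrandom, very likely

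$$|\langle T_{3,\pi},V\rangle|\le L\|T_{3,\pi}\|.\tag{18}$$

*Step 3: expansion in $\Delta$.* Expand $\hat V$ to second order. Use (17) for the quadratic term and (16) for the remainder. This gives

$$\|\hat V-V+J^*\Delta\|\le L\rho^{-1/2}\big(n^{-1}\eta^{-5/2}+n^{-1}\eta^{-3}\big)\le L\rho^{-1/2}\xi^2.\tag{19}$$

Likewise, write $\hat J-J=G_1+G_2+G_3$ for the linear term, the quadratic term and the remainder. They involve derivatives of orders 2, 3 and 4. By (16)–(18),

$$\|G_1\|+\|G_3\|\le L\rho^{-1/2}\big(n^{-1/2}\eta^{-5/2}+n^{-1}\eta^{-4}\big)\le L\rho^{-1/2}\sqrt n\,\xi^2\eta^{1/2},$$

$$\|G_2\|+\|G_2V\|\le L\rho^{-1/2}\sqrt n\,\xi^2.$$

Together with the bound on $\|V\|$, this yields

$$\|\hat J-J\|+\|(\hat J-J)V\|\le L\rho^{-1}\sqrt n\,\xi^2.\tag{20}$$

*Step 4: the candidate.* The minimizer in (7) is $\hat\psi_u=\hat A^{-1}\hat J^*(\hat J\hat A^{-1}\hat J^*)^{-1}u$. Therefore

$$\check\beta-\beta^0=(\hat J\hat A^{-1}\hat J^*)^{-1}\hat J\hat A^{-1}(V+U),\qquad U=\hat V-V+\hat J^*\Delta.$$

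By (19) and (20), $\|U\|\le L\rho^{-1}\xi^2$.

Put $W=\Omega^{1/2}J$, $\hat W=\Omega^{1/2}\hat J$ and $Y=WV$. Since $WW^*=I_p$, we have $E(u^\top Y)^2\le A(W^*u)=\|u\|^2$. By (13), very likely $\|Y\|\le L$. Lemma B.2(iii) and (20) give

$$\|\hat W-W\|+\|(\hat W-W)V\|\le L\rho^{-1}\xi^2.$$

By (15) and (17), $\|(\hat A^{-1}-\mathrm{Id})V\|\le L\rho^{-3/2}\xi$. Consequently

$$\hat W\hat A^{-1}\hat W^*=I_p+O(L\rho^{-1}\xi),\qquad\hat W\hat A^{-1}(V+U)=Y+O(L\rho^{-3/2}\xi).$$

The vector $\Omega^{-1/2}(\check\beta-\beta^0)$ is the inverse of the first expression applied to the second. Since $\rho^{-3/2}\xi=n^{-3\kappa/4}$, the lemma follows. ∎

**Lemma B.4** *For every sample, $\|\hat\beta_n-\beta^0\|\le Cs_1$. Conditionally on the absolute errors, and uniformly in them,*

$$E\big[(\hat\beta_n-\beta^0)(\hat\beta_n-\beta^0)^\top\big]\preceq(1+n^{-c})\,\Omega+n^{-\lambda+o(1)}s_1^2I_p.\tag{21}$$

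*Proof:* For any $u$, at least $(0.9-1/3)n>\ell_n$ indices have $|z_i^\top u|\ge\gamma\|u\|$ and $|\varepsilon_i|\le s_1$. As in Appendix A, each $b\in\mathcal C$ is therefore within $s_1/\gamma$ of $\beta^0$. An accepted candidate is within $Ln^{-1/4}s_1$ of such a $b$.

Take $u=\hat\beta_n^0-\beta^0$. Since $0.9-1/3+0.45>1$, A3 shows that one of these indices also has $|r_i(\hat\beta^0_n)|\le s_1/\gamma$. Hence $\|u\|\le Cs_1$, which proves the first claim.

If $\beta^0\notin\mathcal C$, then

$$\Xi=\sup_u\sum_i\sigma_i\operatorname{sign}(z_i^\top u)>\sqrt{2\lambda n\log n}.$$

The Vapnik–Chervonenkis bound for half-spaces gives $E\Xi\le C\sqrt n$. The bounded differences inequality gives $P(\Xi>E\Xi+t)\le e^{-t^2/(2n)}$. See Boucheron et al. (2013) for both. Thus $P(\beta^0\notin\mathcal C)\le n^{-\lambda+o(1)}$.

By Lemmas B.1–B.3, very likely $\max_i|z_i^\top(\check\beta-\beta^0)|\le Ls_0/\sqrt n$, also when $s_0=0$. If in addition $\beta^0\in\mathcal C$, then (9) holds with $b=\beta^0$, and $\hat\beta_n=\check\beta$. On this event Lemma B.3 and the triangle inequality in $L^2$ give the first term of (21). On its complement we use the first claim. ∎

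*Proof of Theorem 5.2:* The conditional mean squared error matrix of LS is $\Sigma/n$, where $\Sigma=n^{-1}\sum_iz_iz_i^\top\varepsilon_i^2$. At least $n/3$ absolute errors are at least $s_1$, so A1 gives $\Sigma\succeq cs_1^2I_p$. Since $\lambda>1$, the last term of (21) is at most $n^{-c}\Sigma/n$. It remains to show that $n\Omega\preceq(1+n^{-c})\Sigma$, and we may take $s_0=1$.

Let $u$ be a unit vector. By Lemma B.2(iii), we may assume $u^\top\Sigma u\le C_1$. Take $\psi(t)=n^{-1}u\,t\chi(t/D)$ with $D=\rho^{-1/4}$. The derivative of $t\chi(t/D)$ differs from 1 by at most $C|t|/D$, so

$$\|J\psi-u\|\le\frac C{nD}\sum_i\|z_i\|\,|z_i^\top u|\,|\varepsilon_i|\le\frac CD.$$

By Lemma B.2(ii), $nA(\psi)\le u^\top\Sigma u+C\rho D^2$. The triangle inequality for the norm $v\mapsto(v^\top\Omega v)^{1/2}$ and Lemma B.2(iii) give

$$(nu^\top\Omega u)^{1/2}\le(u^\top\Sigma u+C\rho^{1/2})^{1/2}+C\rho^{1/4}.$$

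As $u^\top\Sigma u\ge c$, the conditional inequality follows. Taking expectations gives (12). ∎

*Proof of Theorem 5.1:* Write $f=f_{h,s}$ and $I=\int f'^2/f=\{1+O(h)\}I(F_{h,s})$. We construct one nonrandom score and insert it into (14).

*Step 1: the kernel.* Let $v=(t-e)/\tau(t)$, so that $\partial_tv=(1-\tau'v)/\tau$ with $|\tau'|\le h$. On the support of $K(\cdot,e)$, the variable $v$ increases from $-1$ to $1$, and $\tau(t)/\tau(e)=1+O(h)$. Thus $\tilde K(t,e)=k(v)\partial_tv$ is a probability density in $t$, and $|\tilde K-K|\le hK$. The functions $\tilde K$ and $-K$ are the derivatives of $\int_{-\infty}^vk$ in $t$ and in $e$. Therefore

$$\partial_e\tilde K=-\partial_tK.\tag{22}$$

All integrals $\int|k^{(j)}/k|^rk$ with $r\ge1$ are finite. Hence $\int|\tau\,\partial_tK/K|^rK\,dt\le C_r$ for every $e$. By Jensen's inequality, the score $\varphi=-f'/f$ satisfies $\int|\tau\varphi|^rf\le C_r$. In particular,

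$$I\le C(hs)^{-2}.\tag{23}$$

*Step 2: the score.* Let $B=n^\kappa$ and $g=\varphi\,1\{|\tau\varphi|\le B\}$, with $g=0$ where $f=0$. For a sufficiently large fixed $r$,

$$I\ge I_g:=\int g^2f=-\int gf'\ge I-C_rB^{2-r}(hs)^{-2}\ge I-n^{-1}s^{-2}.$$

Define

$$\phi(e)=\int g(t)\tilde K(t,e)\,dt,\qquad G(e)^2=\int g(t)^2K(t,e)\,dt.$$

The function $\phi$ is odd and smooth, and $G$ is even. By (22) and Jensen's inequality,

$$E\phi'(\varepsilon_1)=I_g,\qquad E\phi(\varepsilon_1)^2\le(1+h)I_g,\qquad EG(\varepsilon_1)^2=I_g.$$

Differentiation under the integral and the Cauchy–Schwarz inequality give, for each $j\ge0$,

$$\tau(e)^j|\phi^{(j)}(e)|\le C_jG(e),\qquad G(e)\le CB/\tau(e).\tag{24}$$

*Step 3: a bound for $\Omega$.* We claim that outside an event of probability $Cn^{-\lambda}$, determined by the absolute errors,

$$s_1\le s\quad\text{implies}\quad n\Omega\preceq(1+n^{-c})I^{-1}I_p.\tag{25}$$

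If $C_1s_0^2\le1/I$, this follows from Lemma B.2(iii). We may therefore assume $s^{-2}\le s_0^{-2}\le C_1I$. In particular, the nonrandom inequality $s^{-2}\le C_1I$ holds, and $I_g=\{1+O(1/n)\}I$.

By (24), the variables $\phi'(\varepsilon_i)$, $\phi(\varepsilon_i)^2$ and $G(\varepsilon_i)^2$ are bounded by $CB^2h^{-2}I$ and have variances at most $CB^2h^{-2}I^2$. Also $B^2/(nh^2)\le n^{-1/3}$. Bernstein's inequality, applied entry by entry, shows that very likely

$$\sum_iz_iz_i^\top\phi'(\varepsilon_i)\succeq(1-n^{-c})nI\,I_p,\qquad\sum_iz_iz_i^\top\phi(\varepsilon_i)^2\preceq(1+n^{-c})nI\,I_p,\qquad\sum_iG(\varepsilon_i)^2\le2nI.\tag{26}$$

To bound the roughness, note that $w(t)\le2n^{-\kappa}\tau(t)$. Let $|t-|\varepsilon_i||\le2w_i\log n$ and $j\le5$. Expand $\phi^{(j)}$ around $|\varepsilon_i|$ to a sufficiently large fixed order $r$. By (24),

$$w(t)^j|\phi^{(j)}(t)|\le CG(\varepsilon_i)+C(Ln^{-\kappa})^rB/(hs)\le C\{G(\varepsilon_i)+1/s\}.$$

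For a unit vector $u$, (24) also gives $\int_0^\infty H_{u\phi}\le CB^2/(h^2s)$. Lemma B.2(ii) now yields

$$R(u\phi)\le C\Big(nI+\frac n{s^2}+\frac{B^2}{h^2\eta\,ss_0}\Big)\le CnI,$$

because $B^2/(h^2\eta)=n^{1-3\kappa}$. Insert $\psi=\{\sum_iz_iz_i^\top\phi'(\varepsilon_i)\}^{-1}u\,\phi$ into (14). With (26) and $\rho=n^{-\kappa/2}$, this proves (25).

*Step 4: integration.* Use (21) where $s_1\le s$ and (25) holds. Elsewhere use $\|\hat\beta_n-\beta^0\|\le Cs_1$. This gives

$$M_n(\hat\beta_n)\preceq\Big\{\frac{1+n^{-c}}I+n^{1-\lambda+o(1)}s^2+Cn\,E[s_1^2\,1\{s_1>s\}]\Big\}I_p.$$

By (23), the second term is at most $n^{1+2a-\lambda+o(1)}/I\le n^{-c}/I$.

For the third, let $t\ge s$ and $\omega=P(|\varepsilon_1|>t)\le\min\{1/4,(\mu_q/t)^q\}$. The event $s_1>t$ requires at least $n/3$ absolute errors above $t$. Chernoff's bound gives

$$P(s_1>t)\le\Big\{\frac{27}4\omega(1-\omega)^2\Big\}^{n/3}\le\Big(\frac{243}{256}\Big)^{n/6}\min(1,7\omega)^{n/6}\le e^{-cn}\min\{1,(C\mu_q/t)^3\}.$$

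Hence $E[s_1^2\,1\{s_1>s\}]\le Ce^{-cn}\mu_q^2$. Decreasing $c$ gives (11). ∎

*Proof of Corollary 5.3:* Fix an admissible $s$. Fisher information is weakly lower semicontinuous (Huber, 1981, Chapter 4), so (11) gives $M_n(\hat\beta_n)\preceq\{1/I(F)+o(1)\}I_p$. This settles the case $I(F)=\infty$.

Otherwise, let $\varphi_F$ be the score of $F$ and $\Lambda_n=n^{-1/2}\sum_iz_i\varphi_F(\varepsilon_i)$. By equivariance, the bias and variance of $\hat\beta_n$ do not depend on $\beta^0$. The information identity therefore gives $E[\sqrt n(\hat\beta_n-\beta^0)\Lambda_n^\top]=I_p$. It follows that

$$E\big\|\sqrt n(\hat\beta_n-\beta^0)-\Lambda_n/I(F)\big\|^2=\operatorname{tr}M_n(\hat\beta_n)-p/I(F)\le o(1).$$

The vector $\Lambda_n$ has covariance $I(F)I_p$ and is asymptotically normal by A1 and Lindeberg's theorem. Both claims follow. ∎

## C Proofs of the lower bounds

*Proof of Theorem 6.1:* Let $f_0$ equal $1/3$ on $[-1,1]$, $\frac13\cos^2\{\pi(|t|-1)/2\}$ for $1\le|t|\le2$, and 0 elsewhere. This is a continuously differentiable density with finite information $I_0$. Take a smooth function $\zeta$ supported in $(0,1)$ with $\int\zeta=0$ and $|\zeta|\le1$, equal to 1 on $[0.2,0.3]$ and to $-1$ on $[0.7,0.8]$. Fix $D>0$, put $d=50h$, and for $\theta_j\in[-1,1]$ define

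$$f_\theta(t)=f_0(t)+Dd\sum_{j=1}^{\lfloor1/d\rfloor}\theta_j\,\zeta(|t|/d-j+1).$$

For large $n$ this is a symmetric density with $1/4\le f_\theta\le1/2$ on $[-1,1]$, and

$$I(f_\theta)\le I_0+CD^2d\sum_j\theta_j^2.\tag{27}$$

In this proof, $c$ and $C$ do not depend on $D$.

*The smoothed information.* Let all $\theta_j=\pm1$. On $[-1,1]$, the smoothing windows have half-width at most $\sqrt5h<d/20$. In each cell of length $d$, the smoothed function therefore takes both values $1/3\pm Dd$, and it never exceeds $1/2$. By the Cauchy–Schwarz inequality, each cell contributes at least $cD^2d$ to its information. For $|t|>1$, the smoothed function and its derivative converge pointwise to $f_0$ and $f_0'$. Fatou's lemma gives, uniformly in $\theta$,

$$I(F_{h,2})\ge I_0+cD^2-o(1).\tag{28}$$

*The usable information.* Draw the $\theta_j$ as independent fair signs, and let $\bar f$ be the resulting joint density of the $n$ errors. It is even in each coordinate, so the scores $\varphi_i=-\partial_i\log\bar f$ are uncorrelated. Since $f_\theta$ is affine in $\theta$, the conditional density of $\varepsilon_i$ given the other errors is $f_{\bar\theta}$, where $\bar\theta$ is the posterior mean of $\theta$ given those errors. Thus $E\varphi_i^2=E\,I(f_{\bar\theta})$.

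Fix all signs except $\theta_j$, and let $p_\pm$ be the densities of the other $n-1$ errors for $\theta_j=\pm1$. Given the fixed signs, the posterior mean of $\theta_j$ has mean square

$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le CnD^2d^3.$$

By Jensen's inequality, the same bound holds for $E\bar\theta_j^2$. So (27) gives $E\varphi_i^2\le\bar I$, where $\bar I=I_0+CD^4nh^3$.

The information matrix for $\beta^0$ in the mixture model is thus at most $n\bar I\,I_p$. The van Trees inequality (Gill and Levit, 1995), with increasingly diffuse priors for $\beta^0$, gives

$$\sup_{\beta^0,\theta}\operatorname{tr}M_n(T_n)\ge\frac p{I_0+CD^4nh^3}.$$

Compare this with (28). If $a=1/3$, choose $D$ so small that $CD^4<cD^2$. If $a>1/3$, then $nh^3\to0$ and $D$ can be arbitrarily large. Both claims follow. ∎

*Proof of Theorem 6.2:* Let $T_n$ withstand $m$ replacements at almost every response vector. Write $\varepsilon_i=D\sigma_i+\nu_i$ with independent fair signs $\sigma_i$ and standard normal $\nu_i$. Choose $\beta^0$ so that $x_i^\top\beta^0=D$ for all $i$. Then $\|\beta^0\|=D$ and $y_i=\nu_i+D(1+\sigma_i)$.

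If at most $m$ signs are positive, $y$ differs from $\nu$ in at most $m$ entries. On this event, $T_n$ almost surely stays bounded as $D\to\infty$. By Fatou's lemma,

$$\liminf_{D\to\infty}D^{-2}\operatorname{tr}M_n(T_n)\ge n\,P\{\mathrm{Bin}(n,1/2)\le m\}.$$

By Stirling's formula, the probability is at least $n^{-\lambda-o(1)}$ if $m\ge n/2-(\lambda n\log n/2)^{1/2}$. It is at least $1/2-o(1)$ if $m\ge n/2-O(1)$. Since $\operatorname{tr}M_n(\hat\beta_n^{LS})=p(D^2+1)$, part (i) follows.

For (ii), rescale by $1/D$. As $D\to\infty$, $F_{h,2D}$ then converges weakly to the smoothed version of the uniform distribution on $\{-1,1\}$. This limit is supported on two intervals of length $O(h)$, so its information is at least $c/h^2$ by Wirtinger's inequality. By lower semicontinuity, $\limsup_{D\to\infty}D^{-2}/I(F_{h,2D})\le Ch^2$. Also $\mu_q(F)/D\to1$. The trace of the right-hand side of (11) is therefore at most $CD^2n^{-2a}$ for large $D$, which gives (ii). ∎

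## References

Beran, R. (1978). An efficient and robust adaptive estimator of location. *Annals of Statistics* 6, 292–313.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Bondell, H. D. and Stefanski, L. A. (2013). Efficient robust regression via two-stage generalized empirical likelihood. *Journal of the American Statistical Association* 108, 644–655.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Čížek, P. (2007). Efficient robust estimation of regression models. CentER Discussion Paper, Tilburg University.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Annals of the Institute of Statistical Mathematics* 37, 271–288.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

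Gervini, D. and Yohai, V. J. (2002). A class of robust and fully efficient regression estimators. *Annals of Statistics* 30, 583–616.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *Proceedings of the 36th Conference on Learning Theory*.

He, X. and Wang, G. (1996). Cross-checking using the minimum volume ellipsoid estimator. *Statistica Sinica* 6, 367–374.

Huber, P. J. (1981). *Robust Statistics*. Wiley.

Klaassen, C. A. J. (1979). Nonuniformity of the convergence of location estimators. *Proceedings of the Second Prague Symposium on Asymptotic Statistics*. North-Holland.

Maronna, R. A. and Yohai, V. J. (2015). High finite-sample efficiency and robustness based on distance-constrained maximum likelihood. *Computational Statistics & Data Analysis* 83, 262–274.

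Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *Journal of Econometrics* 38, 301–339.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1679–1706.

Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association* 79, 871–880.

Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. *Journal of the American Statistical Association* 94, 388–402.

Stefanski, L. A. (1991). A note on high-breakdown estimators. *Statistics & Probability Letters* 11, 353–358.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics* 3, 267–284.

Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. *Annals of Statistics* 15, 642–656.
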